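# Fast Message Passing Matches Every Fixed-Order Receiver on Partial-Response Channels of Bounded Peak SNR and Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study joint detection and decoding on partial-response (PR) channels of long memory $L$, whose trellis has $2^L$ states and whose graph contains many short loops. The taps are arbitrary, subject only to a bound on the peak signal-to-noise ratio (SNR). The input may consist of independent bounded symbols, or be a random codeword of a typical regular low-density parity-check (LDPC) code. We prove that the best polynomial (Volterra) receiver of any fixed order can be computed to root-mean-square accuracy $\varepsilon$ by message passing with $\varepsilon^{-O(1)}\log L$ operations per symbol. The exponent depends on the order, the peak SNR and the code parameters, but not on $L$ or the block length. It follows that $O(\log L)$ operations per symbol suffice to match, within any fixed tolerance, every receiver made of a fixed number of bounded linear and local Lipschitz layers of any width. This includes any fixed number of iterations of the belief propagation equations of Anguita, Chertkov, Neifeld and Vasic. The guarantees are relative to these classes of receivers. We do not prove that maximum a posteriori performance is attained.

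## I. INTRODUCTION

A dispersive medium makes each received sample depend on several transmitted symbols. This inter-symbol interference (ISI) is described by a PR polynomial $h(D)$, whose degree $L$ is the memory length. For independent binary inputs, the BCJR algorithm [2] performs maximum a posteriori (MAP) detection on a trellis with $2^L$ states. It becomes impractical as $L$ grows, especially when it must be iterated with an LDPC decoder.

Anguita, Chertkov, Neifeld and Vasic [1] avoid the trellis. They write the likelihood in the pair-wise form of Ungerboeck [3], attach the parity checks, and derive belief propagation (BP) equations from the Bethe free energy. Their PR-BP algorithm is fully parallel, and for a fixed number of iterations its delay does not depend on the block length. The channel part of its graph is free of loops when $h(D)$ has two taps. For longer responses the algorithm can still be run, with $O(L)$ operations per symbol [4], [5], but it has no such justification. The search for optimal equations for longer memory is left open in [1].

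There are many candidates, among them expectation propagation [6], Volterra equalizers [7] and neural networks. Rigorous analyses of the first of these, and of approximate message passing in general, assume a rotationally invariant matrix [8] or impose delocalization or related structural conditions [9]–[11]. Message passing is known to be optimal among first-order methods for Gaussian designs [12]. The closest result to ours is that of Montanari and Wein [13], who showed that it matches all polynomials of fixed degree in rank-one matrix estimation. Their proof uses the permutation symmetry of that model. A PR channel is a fixed matrix with no such symmetry, and it may combine strong echoes with long, structured tails.

This paper gives an optimality result that holds for every PR channel of bounded peak SNR. Theorem 1 states that the best polynomial receiver of order $d$ is, up to a small error, a short message-passing program. That receiver may use all received samples and all parity checks, and has on the order of $N^d$ coefficients per symbol at block length $N$. The program needs $O(\log L)$ operations per symbol. Theorem 2 extends the comparison to networks of fixed depth and gain and of arbitrary width, including PR-BP. Both theorems hold for arbitrary channel matrices of bounded norm, with cost measured in matrix-vector products.

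This answers the question of [1] within these classes of fixed-delay receivers. It falls short of a comparison with MAP detection, and it does not cover receivers whose number of iterations grows with $N$ or $L$.

The proof solves the normal equations of the polynomial receiver by a convergent series of diagrams, and shows that every group of loops in a diagram is close to a sparse interaction. We borrow the diagram rules for Appell polynomials [14], whose use here is related to the cumulant bounds of [15], and the graph-sum inequality of Mingo and Speicher [16]. Theorem 2 also uses ideas from the fourth-moment theorem [17], from the decomposition of polynomials by De and Servedio [18], and from calibrated prediction [19].

Section II introduces the model, the receivers and the diagrams, and states the theorems. Section III derives the message-passing program. Section IV compares it with iterative receivers and discusses complexity and delay. Section V concludes.

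## II. PRELIMINARIES ON GRAPHICAL MODELS

### A. The discrete ISI channel and its input

We consider the channel
$$y=Hx+\xi,\qquad \|H\|\le A, \tag{1}$$
where $H$ is a real $M\times N$ matrix with $M\le 2N$, and $\xi$ is standard Gaussian noise independent of $x$. For a PR channel with $L\le N$ and noise variance $\sigma^2$, $H$ is convolution with $h/\sigma$. Then $A^2$ may be any bound on the *peak SNR* $\max_\theta|h(e^{i\theta})|^2/\sigma^2$. We put
$$u=H^{\mathsf T}y,\qquad J=H^{\mathsf T}H.$$
The entries of $u$ are the likelihoods of [1], and the off-diagonal entries $Q_{ij}$ of $J$ are its pair-wise couplings.

For a matrix, $\|\cdot\|$ is the operator norm. For an array, $|\cdot|$ is the Euclidean norm of its entries. For a random variable, $\|f\|_2^2=\mathbb Ef^2$. For random $N$-vectors we write $\langle F,G\rangle=N^{-1}\sum_i\mathbb EF_iG_i$ and $\|F\|^2=\langle F,F\rangle$.

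Let $\kappa_m$ be the tensor of joint cumulants of order $m$ of $x$. The input is *admissible*, with parameters $\Delta=(\Delta_1,\Delta_2,\dots)$, if $|x_i|\le1$ and

- **(A1)** for each $m\ge2$, every index occurs in at most $\Delta_m$ of the tuples on which $\kappa_m\ne0$;
- **(A2)** $\mathbb E\exp\big(a\cdot(x-\mathbb Ex)\big)\le\exp(\Delta_1|a|^2)$ for all $a\in\mathbb R^N$.

Independent symbols, with or without pilots, are admissible with all $\Delta_m=1$. Constants $c,C$ may depend on $A$, $\Delta$ and the degrees and orders under discussion. They never depend on $N$, $L$ or the taps.

A *monomial matrix* has at most one nonzero entry in each row and column. A *star* with legs $P_1,\dots,P_m$ is the tensor
$$\sum_t P_1e_t\otimes\cdots\otimes P_me_t, \tag{2}$$
where the $P_j$ are matrices and the $e_t$ are coordinate vectors. Color the nonzero tuples of $\kappa_m$ greedily, so that tuples of one color share no index. By (A1), $m\Delta_m$ colors suffice. Hence $\kappa_m$ is a sum of at most $C$ stars whose legs are $N\times N$ monomial matrices of norm at most $C$. The cumulants of $y$ are
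$$\kappa^y_m=H^{\otimes m}\kappa_m+\mathbf 1_{m=2}\,\mathrm{Id}. \tag{3}$$
They too are sums of at most $C$ stars with legs of norm at most $C$.

### B. LDPC codes as admissible inputs

A *dual word* is a sum over GF(2) of rows of the parity-check matrix. We use the following property.

**(E)** Every dual word of weight $w$ is a sum of at most $Kw$ rows.

**Proposition 1.** *(a) Suppose a code has column weights at most $q$, row weights at most $p$, and property (E). A uniformly random word of any coset, mapped to $\pm1$ and sent in any fixed order, is admissible, with $\Delta$ depending only on $p,q,K$.*

*(b) For $3\le q<p$ there is a $K$ such that a random $(q,p)$-regular code has property (E) with probability tending to one.*

*Proof.* (a) Call a nonzero dual word minimal if its support contains that of no other nonzero dual word. Every dual word is a disjoint sum of minimal ones. A minimal word of weight $w$ is a sum of at most $Kw$ rows that are connected through shared bits, because different components have disjoint supports. Counting connected sets in a graph of bounded degree shows that each bit lies in at most $C^w$ minimal words of weight $w$.

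The bits in a set $S$ are uniform subject to the dual words supported in $S$. If $S$ splits into two parts and no minimal word in $S$ meets both, the parts are independent, and the joint cumulant vanishes. So a nonzero tuple of $\kappa_m$ is connected by minimal words of weight at most $m$. This gives (A1).

For (A2), color the bits independently with $k$ colors. A minimal word of weight $w\ge2$ is monochromatic with probability at most $k^{-w/2}$. Assign it the number $z=(2/\sqrt k)^w$. For a large constant $k$, these numbers sum to at most $1/2$ over the words through any bit. Thus $z\prod(1-z')\ge z2^{-w}=k^{-w/2}$, the product being over the words that meet the given one. By the Lovász local lemma [20], some coloring leaves no such word monochromatic. The bits within each color are then independent, each being uniform or constant. Hölder's inequality gives (A2) with $\Delta_1=k/2$.

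(b) We use the configuration model, in which the graph is simple with probability bounded below. Let $n_c=qN/p$, and let $\mathsf h$ be the binary entropy function. A set of $t=\tau n_c$ rows marks a uniformly random subset of $tp$ of the $qN$ bit sockets.

At most $2^{(q-1)N\mathsf h(\tau)}$ such subsets have a prescribed parity at every bit. Indeed, a uniformly random one of them is determined by any $q-1$ sockets of each bit. Subadditivity of entropy, averaging over the omitted socket, and concavity of $\mathsf h$ give the bound. We also have $\binom{qN}{tp}\ge2^{qN\mathsf h(\tau)}/\sqrt{8tp}$. For $K\ge2$, the expected number of $t$-sets whose sum has weight below $t/K$ is therefore at most
$$\sqrt{8tp}\;2^{N[\mathsf h(\tau/K)-(1-q/p)\mathsf h(\tau)]}.$$

Let $\tau_0=1-1/(2q)$, and take $K$ so large that $\mathsf h(\tau/K)\le\frac12(1-q/p)\mathsf h(\tau)$ on $(0,\tau_0]$. The last display is then at most $\sqrt{8tp}\,(t/n_c)^{ct}$, whose sum over $1\le t\le\tau_0n_c$ tends to zero. If $t>\tau_0n_c$, the remaining rows touch fewer than $N/2$ bits. For even $q$ they have the same sum as the $t$ rows and can replace them. For odd $q$ the sum has weight at least $N/2\ge t/2$. ∎

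### C. Three classes of receivers

A *message-passing program* is a list of instructions, each producing an $N$-vector from $u$ and earlier vectors. An instruction does one of the following:

1. multiplies a vector by $J$;
2. multiplies a vector by a fixed monomial matrix;
3. adds two vectors, or adds a fixed vector;
4. forms the entry-wise product $\odot$ of two vectors.

The *length* is the number of instructions, and the last vector is the output. On a PR channel, a program of length $s$ costs $O(s\log(L+2))$ operations per symbol (Section IV-D).

A *polynomial receiver of order $d$* estimates each $x_i$ by its own polynomial of degree at most $d$ in all of $y$. Let $\hat x_d$ be the one that minimizes $\|x-\hat x_d\|$.

**Theorem 1.** *For all $d,A,\Delta$ there is a $c$ with the following property. For every channel (1), every admissible input and every $\varepsilon\in(0,1)$, some program of length at most $(2/\varepsilon)^c$ has an output $F$ with*
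$$\|F-\hat x_d\|\le\varepsilon,\qquad \|x-F\|^2\le\|x-\hat x_d\|^2+\varepsilon^2 .$$

A *network of depth $\ell$ and gain $\Gamma$* computes
$$v^0=y,\qquad v^t=\varphi_t(W_tv^{t-1}),\qquad G=v^\ell\in\mathbb R^N .$$
The $W_t$ are fixed matrices of any size with $\|W_t\|\le\Gamma$. The map $\varphi_t$ acts separately on disjoint groups of at most $\Gamma$ coordinates. On each group it is an arbitrary 1-Lipschitz map with at most $\Gamma$ outputs.

**Theorem 2.** *For all $\ell,\Gamma,A,\Delta$ and $\varepsilon\in(0,1)$ there is an $s$ with the following property. For every channel (1) and every admissible input, some program of length at most $s$ has an output $F$ with*
$$\|x-F\|\le\|x-G\|+\varepsilon$$
*for all networks $G$ of depth $\ell$ and gain $\Gamma$. If $x\in\{\pm1\}^N$, some program of length at most $s$ has an output $F'$ with*
$$\frac1N\sum_i\Pr\{\operatorname{sign}F'_i\ne x_i\}\le\frac1N\sum_i\Pr\{x_iG_i<\varepsilon\}+\varepsilon \tag{4}$$
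*for all such networks.*

In (4), a decision of the network with margin below $\varepsilon$ is counted as an error.

### D. Graphical representation of a polynomial receiver

Define the Appell tensors $Y_k$ by
$$\frac{e^{t\cdot y}}{\mathbb Ee^{t\cdot y}}=\sum_{k\ge0}\frac{t^{\otimes k}\cdot Y_k}{k!}. \tag{5}$$
For a tensor $T$ with $k$ legs, put $I_k(T)=T\cdot Y_k$. This polynomial has leading part $T\cdot y^{\otimes k}$, and it has mean zero when $k\ge1$. Every polynomial is a sum of terms $I_k(T_k)$ with $T_k$ symmetric. Multiplying copies of (5) and comparing coefficients gives two standard rules [14].

- **(R1)** $\mathbb E\prod_jI_{k_j}(T_j)$ is a sum over the partitions of all the legs in which no block lies within a single $T_j$. Each block is contracted with the cumulant tensor (3) of its size. The joint cumulant is the same sum over the partitions that connect all the $T_j$.
- **(R2)** $I_k(T)I_l(T')=I_{k+l}(T\otimes T')+\sum_\pi I(T_\pi)$. Here $\pi$ runs over nonempty collections of disjoint blocks of legs, each meeting both $T$ and $T'$. The tensor $T_\pi$ results from contracting these blocks with (3), and $I$ has the order of $T_\pi$.

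A *flattening* of $T$ is the matrix obtained by dividing its legs into two nonempty groups.

**Lemma 1.** *(a) $\|I_k(T)\|_2\le C|T|$ for every $T$. For symmetric $T_k$ and $f=\sum_{k=0}^dI_k(T_k)$,*
$$c\sum_k|T_k|^2\le\mathbb Ef^2\le C\sum_k|T_k|^2,\qquad c>0.$$
*(b) $\mathbb Ef^{2m}\le C(\mathbb Ef^2)^m$ for every polynomial $f$ of degree at most $d$.*

*(c) Let $k\ge2$ and $|T|\le1$, and suppose that all flattenings of $T$ have norm at most $\delta$. Then the cumulant of order $m\ge3$ of $I_k(T)$ has magnitude at most $C\delta$.*

*Proof.* Fix a partition in (R1) and one star for each block. The resulting term is $\sum\prod_jF_j$, with one summation index per block. The array $F_j$ is obtained from $T_j$ by applying bounded matrices to its legs and equating legs in the same block, so $|F_j|\le C|T_j|$. Every index occurs in at least two factors. The Cauchy–Schwarz inequality, applied to one index at a time, gives
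$$\Big|\sum\prod_jF_j\Big|\le\prod_j|F_j|. \tag{6}$$
This proves the upper bounds in (a).

Given $x$, the function $f$ is a polynomial in $\xi$ with leading part $T_d\cdot\xi^{\otimes d}$. Orthogonality of Hermite polynomials gives $\mathbb Ef^2\ge d!\,|T_d|^2$. Hence $\|f-I_d(T_d)\|_2\le C\|f\|_2$, and induction on $d$ proves the lower bound. Part (b) follows from (6) and (a).

For (c), consider a connected partition of the legs of $m$ copies of $T$. Suppose some index $t$ occurs in three or more factors. Fixing $t$ in one of them contracts a leg of $T$ with a bounded vector, so that slice has norm at most $C\delta$. Apply (6) for each fixed $t$, and sum over $t$ by Cauchy–Schwarz using two of the other slices. The result is at most $C\delta$.

Otherwise every index occurs in exactly two factors. Since $m\ge3$ and the partition is connected, some $F_j$ shares some but not all of its indices with some $F_{j'}$. As a matrix between the shared indices and the rest, $F_j$ has norm at most $C\delta$. Summing over the shared indices gives an array of norm at most $C\delta$, and (6) applies to what remains. ∎

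A *diagram* is a connected multigraph in which each edge $e=(v,v')$ carries an $N\times N$ matrix $W_e$, and some vertices are designated as terminals. Each vertex $v$ carries an index $i_v\in\{1,\dots,N\}$. The tensor of the diagram is
$$\sum\prod_{e=(v,v')}W_e(i_v,i_{v'}), \tag{7}$$
summed over all assignments with the terminal indices fixed. We use the same letter for a diagram and its tensor. The *weight* of a diagram is $\prod_e\max(2,\|W_e\|)$. The *cost* of an edge is the number of linear instructions needed to apply $W_e$ or $W_e^{\mathsf T}$, whichever is larger.

A diagram is *proper* if its terminals are distinct vertices of degree one, namely a *root* and $k\ge1$ *leaves*, and every bridge has terminals on both sides. For $B\ge2$, it is *$B$-bounded* if it is proper and its weight and edge costs are at most $B$. A proper diagram $R$ defines the random vector
$$U(R)_i=I_k\big(H^{\otimes k}R(i,\cdot)\big),$$
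where $i$ is the root index. Lemma 1(a) gives, for any tensor $R$ of this shape,
$$\|U(R)\|\le C|R|/\sqrt N. \tag{8}$$

## III. NORMAL EQUATIONS AND MESSAGE-PASSING EQUATIONS

### A. Diagram expansion of the optimal receiver

**Lemma 2.** *For every integer $t\ge1$ there are at most $C^t$ diagrams $R_a$, each $C^t$-bounded with at most $d$ leaves, and numbers $|\alpha_a|\le C^t$, such that*
$$\Big\|\hat x_d-\mathbb Ex-\sum_a\alpha_aU(R_a)\Big\|\le e^{-ct},\qquad c>0 .$$

*Proof.* Consider lists $T=(T_1,\dots,T_d)$ of symmetric tensors. The coefficients of the $i$th entry of $\hat x_d-\mathbb Ex$ solve the normal equations $\mathcal GT=b^{(i)}$, where
$$(\mathcal GT)_l=\sum_k\mathbb E[I_k(T_k)Y_l],\qquad b^{(i)}_l=\mathbb E[x_iY_l]=H^{\otimes l}\kappa_{l+1}(i,\cdot).$$
The last identity follows by multiplying (5) by $x_i$ and taking expectations.

By Lemma 1(a), the spectrum of $\mathcal G$ lies in a fixed interval $[c_0,C_0]$ with $0<c_0<C_0$. Therefore
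$$T^{(t)}=C_0^{-1}\sum_{n<t}(1-\mathcal G/C_0)^nb^{(i)} \tag{9}$$
approximates the solution with relative error at most $(1-c_0/C_0)^t$ in the norm defined by $\mathcal G$. That norm is the $L^2$ norm of the polynomial, and the solution has norm at most one. It remains to express $\mathcal G^nb^{(i)}$ by diagrams.

By (2), $b_l^{(i)}$ is a sum of at most $C$ terms $H^{\otimes l}R(i,\cdot)$ in which $R$ is a star. Now apply $\mathcal G$ to any term $H^{\otimes k}R(i,\cdot)$, using (R1) and (3). Every block contains at least one old leg and at least one new leg.

- The identity in (3) leaves an old leaf in place.
- A star with legs $P_j$ adds a vertex. It is joined to the old leaves of the block by edges $JP_j$, and to new leaves by edges $P_j$.

Each new leg again carries a factor $H$. So one application of $\mathcal G$ multiplies the number of diagrams by at most $C$, and adds at most $C$ edges of bounded norm and cost.

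Orient the edges in order of creation. The orientation is acyclic, and every edge lies on a directed path from the root to a leaf. A bridge therefore separates the root from some leaf, and the diagrams are proper. ∎

### B. Removal of the loops

The diagrams of Lemma 2 contain loops, whose contribution need not be small. We show that it is concentrated on few index tuples. The starting point is a rooted form of the inequality of [16], whose proof we include.

**Lemma 3.** *In a diagram of weight $w$ without bridges, the sum (7) with the index of one vertex fixed has magnitude at most $w$.*

*Proof.* A connected bridgeless multigraph can be built from the fixed vertex by adding ears, that is, paths or cycles whose interior vertices are new. We maintain a linear order of the vertices in which all but the first have an earlier neighbor, and all but the last have a later one.

For an ear with distinct ends, insert its interior vertices in order just after the earlier end. For an ear closed at $v$, first split $v$ into consecutive vertices $v',v''$ joined by an identity edge. Give $v'$ the edges to earlier vertices and $v''$ those to later ones, and run the ear from $v'$ to $v''$. This does not change the sum. The first and last vertices are always copies of the fixed vertex.

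Now evaluate the sum in this order. Each edge acts by its matrix or its transpose. An inner vertex with $a\ge1$ incoming and $b\ge1$ outgoing edges acts by $\sum_ie_i^{\otimes b}(e_i^{\otimes a})^{\mathsf T}$, which has norm one. The first and last vertices supply unit vectors. ∎

**Lemma 4.** *Let $V$ be a bridgeless diagram of weight $w$ with $r\ge2$ terminals, not necessarily distinct. For two of the terminals, $a$ and $b$, let $\mu_{ab}(i,j)$ be the Euclidean norm of the slice of $V$ in which they take the values $i$ and $j$. Then all row and column sums of $\mu_{ab}$ are at most $3^rw$.*

*Proof.* Contract the other $r-2$ terminals with independent vectors of uniform random signs, and call the result $X_{ij}$. Then $\mathbb EX_{ij}^2=\mu_{ab}(i,j)^2$. Bonami's inequality [21] gives $\mathbb EX_{ij}^4\le9^{r-2}\mu_{ab}(i,j)^4$. By Hölder's inequality, $\mu_{ab}(i,j)\le3^{r-2}\,\mathbb E|X_{ij}|$.

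For fixed $i$ and fixed sign vectors, $\sum_j|X_{ij}|=\sum_js_jX_{ij}$ for one further sign vector $s$. Attach each sign vector to its vertex as a loop carrying a diagonal matrix. These loops have norm one and create no bridge. The bound in the proof of Lemma 3 is the product of the edge norms, so $\sum_j|X_{ij}|\le w$. Column sums follow by exchanging $a$ and $b$. ∎

**Lemma 5.** *For each $k$ there is a $c$ with the following property. For every $B$-bounded diagram $R$ with $k$ leaves, there are at most $B^c$ trees $R_a$, each $B^c$-bounded and without vertices of degree two, such that*
$$\Big|R-\sum_aR_a\Big|\le\sqrt N/B .$$

*Proof.* The diagram has $n\le\log_2B$ edges. Delete its bridges, and call the components other than the terminals *regions*. Contracting the regions in $R$ gives a tree. Since $R$ is proper, the vertices of degree one in this tree are exactly the $k+1$ terminals. Hence each region meets $r$ bridges with $2\le r\le k+1$, and at most $k-1$ regions have $r\ge3$. There are at most $n$ regions.

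Regard a region as a diagram $V$ of weight $w_V$, with terminals at the ends of its bridges. Put $\lambda_V=3^{k+1}w_V\le\lambda:=3^{k+1}B$. Let $V'$ be any tensor whose entries are no larger in magnitude than those of $V$. As an operator from any one terminal $a$ to the others, $V'$ has norm at most $\lambda_V$. Indeed, when $V'$ is applied to a vector $v$, the slice with value $j$ at another terminal $b$ has norm at most $\sum_i|v_i|\mu_{ab}(i,j)$. Lemma 4 and Schur's test give $\|\mu_{ab}\|\le\lambda_V$.

Fix $\delta\in(0,1)$. Let $V'$ retain the entries $(j_1,\dots,j_r)$ of $V$ for which $\mu_{1b}(j_1,j_b)\ge\delta$ for all $b\ge2$. Then
$$|V-V'|^2\le\sum_{b=2}^r\ \sum_{i,j:\,\mu_{1b}(i,j)<\delta}\mu_{1b}(i,j)^2\le k\delta\lambda N. \tag{10}$$
Replace the regions by their truncations one at a time. At each step, the rest of the diagram acts on the terminals of $V$ by compositions of bridge matrices and regions, all directed away from $V$. The total operator norm is at most $3^{(k+1)n}B\le B^c$. The total error is thus at most $nB^c\sqrt{k\delta\lambda N}$. This is at most $\sqrt N/B$ when $\delta=B^{-c'}$ for a large enough constant $c'$.

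By Lemma 4, each value at each terminal occurs in at most $(\lambda/\delta)^k$ retained entries. Color these entries greedily so that two of the same color agree at no terminal. This writes $V'$ as a sum of at most $(k+1)(\lambda/\delta)^k$ stars with monomial legs of norm at most $\lambda$.

If $r=2$, then $V'$ is a matrix of norm at most $\lambda_V$ and cost at most $B^c$. We multiply it into the adjacent bridges without expanding it. We expand only the regions with $r\ge3$ into stars, and absorb their legs into the adjacent edges. There are at most $k-1$ such regions, so we obtain at most $B^c$ trees. Each has at most $2k-1$ edges, of norm and cost at most $B^c$. ∎

### C. Algorithmic solution

A tree can be evaluated from the leaves to the root, by filtering along the edges and multiplying at the vertices. Rule (R2) prescribes a correction at each product. It plays the role of the Onsager term in approximate message passing.

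**Lemma 6.** *For each $k$ there is a $c$ with the following property. For every $B$-bounded diagram $R$ with $k$ leaves, some program of length at most $B^c$ has an output $F$ with $\|F-U(R)\|\le1/B$. The entries of $F$ are polynomials of degree at most $k$.*

*Proof.* We use induction on $k$. A $B$-bounded diagram is also $B^a$-bounded for $a\ge1$. So the statement, like Lemma 5, provides any accuracy $B^{-a}$ at a cost polynomial in $B$. By Lemma 5 and (8), it suffices at each $k$ to treat trees without vertices of degree two.

For $k=1$ the tree is a single edge $W$, and $U(R)=W(u-\mathbb Eu)$.

For $k\ge2$, let $W$ be the edge at the root. Divide the branches at its other end into two nonempty groups. With identity root edges attached, they form proper trees $R_1,R_2$, whose numbers of leaves add up to $k$. Rule (R2) gives the message-passing equation
$$U(R)=W\Big[U(R_1)\odot U(R_2)-\sum_\pi U(R_\pi)-\beta\Big]. \tag{11}$$
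The constant vector $\beta$ collects the terms in which all leaves are contracted. Each of the at most $C$ diagrams $R_\pi$ is formed as follows. The roots of $R_1$ and $R_2$ are merged and a new root is attached by an identity edge. The leaves in each block are then joined, either to a new vertex by edges $JP_j$, or to each other by an edge $J$.

These diagrams are proper. Every block meets both trees, so every new edge lies on a cycle through the merged vertex. So does every edge of $R_1$ or $R_2$ that has a contracted leaf below it. Each remaining edge separates the root from an uncontracted leaf. Thus $R_1$, $R_2$ and the $R_\pi$ are $CB$-bounded and have fewer than $k$ leaves, and the induction hypothesis applies to them.

It remains to control the product. Let $F^1,F^2$ be program outputs within $\eta$ of $U(R_1),U(R_2)$, and put $e^a_i=\|F^a_i-U(R_a)_i\|_2$. Read from its root, a tree is a composition of edge matrices and isometries. Hence $\|U(R_a)_i\|_2\le B':=CB$ for every $i$. Set $F_i^a$ to zero wherever $e_i^a>B'$. This takes one instruction, does not increase any error, and ensures $\|F^a_i\|_2\le2B'$. By Hölder's inequality and Lemma 1(b),
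$$\|F^1_iF^2_i-U(R_1)_iU(R_2)_i\|_2\le CB'(e^1_i+e^2_i).$$
If all terms in (11) are computed to accuracy $\eta$, the total error is therefore at most $CB^2\eta$. Take $\eta=1/(CB^3)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $t=O(\log(2/\varepsilon))$ large enough that its error is at most $\varepsilon/2$. The number of diagrams, their bounds and their coefficients are all at most $(2/\varepsilon)^c$. By Lemma 6, their sum can be computed to accuracy $\varepsilon/2$ by a program of length $(2/\varepsilon)^{c'}$. The output $F$, with $\mathbb Ex$ added, has degree at most $d$. Since $\hat x_d$ is an orthogonal projection, $\|x-F\|^2=\|x-\hat x_d\|^2+\|F-\hat x_d\|^2$. ∎

## IV. COMPARISON WITH ITERATIVE RECEIVERS

### A. Lipschitz functions of polynomials

To approximate a network layer by layer, we need a degree bound that is uniform in the channel. Approximating $\varphi(f)$ by polynomials in $f$ is not enough, because the law of $f$ need not be determined by its moments.

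**Lemma 7.** *For all $d,r,\eta>0,A,\Delta$ there is a $d'$ with the following property. For every channel (1) and admissible input, all polynomials $f=(f_1,\dots,f_r)$ in $y$ of degree at most $d$, and every 1-Lipschitz $\varphi:\mathbb R^r\to\mathbb R$, some polynomial $g$ in $y$ of degree at most $d'$ satisfies*
$$\|\varphi(f)-g\|_2^2\le\eta^2\sum_j\operatorname{Var}f_j .$$

*Proof.* Suppose not, and take for every $n$ a counterexample with $d'=n$. After translation and scaling, $f^{(n)}$ is centered with total variance one, and $\varphi_n(0)=0$. All limits below are along one nonprincipal ultrafilter.

Let $\mathcal P_k$ be the space of $L^2$-bounded sequences of polynomials of degree at most $k$, with the seminorm $\lim\|\cdot\|_2$. By Lemma 1(b), multiplication $\mathcal P_k\times\mathcal P_l\to\mathcal P_{k+l}$ is continuous. Call a sequence $g$ *light* if, for some $K$,
$$\lim\mathbb Eg^{2m}\le(Km)^m\quad\text{for all }m\ge1.$$
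Let $\mathcal A_k$ be the span of the products of light sequences whose degrees add up to at most $k$.

We claim that $\mathcal A_k$ is dense in $\mathcal P_k$. Bounded constants are light. A linear form $a\cdot(y-\mathbb Ey)$ has variance at least $|a|^2$, so it is light by (A2) whenever its variance is bounded. For $k\ge2$, induction and Lemma 1(a) reduce the claim to $I_k(T)$ for a bounded sequence $T$.

Bounded sequences of tensors, modulo null sequences, form a Hilbert space. Write $T=T'+T''$, where $T'$ lies in the closed span of the products $T_1\otimes T_2$ of bounded sequences, over all divisions of the legs into two nonempty groups, and $T''$ is orthogonal to that span.

The flattenings of $T''$ tend to zero in norm. Otherwise their top singular vectors would give a product not orthogonal to $T''$. By Lemma 1(c), the moments of $I_k(T'')$ converge to Gaussian moments, so it is light.

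For a product, $I_k(T_1\otimes T_2)$ differs from $I(T_1)I(T_2)$ by an element of $\mathcal P_{k-1}$. By induction and continuity of multiplication, it lies in the closure of $\mathcal A_k$. Lemma 1(a) extends this to $T'$, which proves the claim.

There are therefore light sequences $g=(g_1,\dots,g_s)$ and a fixed polynomial map $\rho$ with $\lim\mathbb E|f-\rho(g)|^2<\eta^2/4$. The laws of $g$ converge, with all moments, to a law $\nu$ with sub-Gaussian marginals. The $\varphi_n$ converge locally uniformly to a 1-Lipschitz function $\varphi$. Since $\nu$ has exponential moments, polynomials are dense in $L^2(\nu)$. Choose a polynomial $\theta$ with $\int(\varphi\circ\rho-\theta)^2d\nu<\eta^2/4$.

Lemma 1(b) gives uniform integrability, so $\lim\|\varphi_n(f)-\theta(g)\|_2<\eta$. The degree of $\theta(g)$ in $y$ is bounded. This contradicts the choice of the counterexamples. ∎

### B. Networks of arbitrary width

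*Proof of Theorem 2.* We first show that every network of depth $\ell$ and gain $\Gamma$ is within $\eta$ of a polynomial receiver whose order depends only on $\ell,\Gamma,\eta,A,\Delta$.

The total variance of $y$ is at most $CN$. Each layer is Lipschitz, so the same holds for each $v^t$, with $C$ depending also on $\ell$ and $\Gamma$. Suppose a polynomial vector $f$ of bounded degree satisfies $\mathbb E|v^{t-1}-f|^2\le e^2N$ with $e\le1$. Then $W_tf$ has total variance at most $CN$. Apply Lemma 7, with accuracy $\eta'$, to each output of each group of $\varphi_t$. The squared errors are proportional to the variances of the groups, so they sum to at most $C\eta'^2N$, whatever the width. We obtain a polynomial approximation of $v^t$ in which $e$ is replaced by $\Gamma e+C\eta'$. Starting from $e=0$ and taking $\eta'$ small proves the assertion.

Thus $\|x-\hat x_d\|\le\|x-G\|+\varepsilon/2$ for a suitable $d$ and all $G$. Theorem 1 gives the first statement.

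For (4), put $\eta=\varepsilon/3$, and let $\psi_a(t)$ be $t/a$ clipped to $[-1,1]$. The vector $\psi_\varepsilon(G)$ is again the output of a network, so it is within $\eta$ of a polynomial receiver of some fixed order $d_0$. By Lemma 7, choose $d_0\le d_1\le\cdots$ so that $\psi_\eta(\hat x_{d_j})$ is always within $\eta$ of a polynomial receiver of order $d_{j+1}$.

The increments $\hat x_{d_{j+1}}-\hat x_{d_j}$ are orthogonal, and their squared norms sum to at most one. So one of them, with $j\le\eta^{-2}$, has norm at most $\eta$. For $\hat x=\hat x_{d_j}$, orthogonality gives
$$\langle x-\hat x,\psi_\varepsilon(G)\rangle\le\eta,\qquad\langle x-\hat x,\psi_\eta(\hat x)\rangle\ge-2\eta .$$
Also, $\hat x_i\psi_\eta(\hat x_i)\ge|\hat x_i|-\eta\ge\hat x_i\psi_\varepsilon(G_i)-\eta$. Take a program output $F$ with $\|F-\hat x\|\le\eta^2$. These inequalities combine to give
$$\langle x,\psi_\eta(F)\rangle\ge\langle x,\psi_\varepsilon(G)\rangle-5\eta .$$

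Now $\psi_\eta(t)$ is the average of $\operatorname{sign}(t-\tau)$ over $\tau\in[-\eta,\eta]$. Hence some $F'=F-\tau$, with $\tau$ independent of $G$, satisfies $\langle x,\operatorname{sign}F'\rangle\ge\langle x,\psi_\eta(F)\rangle$, where $\operatorname{sign}0=1$. Finally, $x_i\psi_\varepsilon(G_i)\ge1-2\cdot\mathbf 1\{x_iG_i<\varepsilon\}$, and (4) follows. ∎

### C. The PR-BP algorithm

In our notation, the PR-BP iteration of [1] starts from zero messages and reads
$$\Lambda_i=u_i+\sum_{\alpha\ni i}\mu_{\alpha\to i}-\sum_{j\ne i}\zeta_{j\to i},$$
$$\mu_{\alpha\to i}\leftarrow\tanh^{-1}\prod_{j\in\alpha\setminus i}\tanh(\Lambda_j-\mu_{\alpha\to j}),\qquad\zeta_{j\to i}\leftarrow g_{Q_{ij}}(\Lambda_j+\zeta_{i\to j}), \tag{12}$$
where $\alpha$ ranges over the checks and $g_Q(t)=\tanh^{-1}(\tanh Q\tanh t)$.

**Proposition 2.** *Suppose the bit degrees are at most $q$ and the check degrees lie between $2$ and $p$. Then $\ell$ iterations of (12) form a network of depth $O(\ell)$ whose gain depends only on $A,p,q$.*

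*Proof.* The check updates have bounded arity and partial derivatives of magnitude at most one. The linear maps between bits and checks have bounded norm. The only difficulty is the sum over $j$, which may have $2L$ terms.

Let $Q=Q_{ij}\neq0$, so that $|Q|\le A^2$. Direct calculation gives
$$|g_Q|\le|Q|,\qquad|g_Q'|\le|Q|,\qquad|g'_Q(t)-Q\operatorname{sech}^2t|\le2|Q|^3 .$$
We may therefore clip the incoming message $\zeta$ to $[-|Q|,|Q|]$ without changing the iteration. Put $r=g_Q(\Lambda+\zeta)-Q\tanh\Lambda$. Then $|\partial_\Lambda r|\le CQ^2$ and $|\partial_\zeta r|\le|Q|$. So the pair $(g_Q(\Lambda+\zeta),\,r/|Q|)$ is a $C$-Lipschitz function of $(|Q|\Lambda,\zeta)$. Moreover,
$$\sum_j\zeta_{j\to i}=\sum_jQ_{ij}\tanh\Lambda_j+\sum_j|Q_{ij}|\,\frac{r_{ij}}{|Q_{ij}|}.$$
The matrix $(Q_{ij})$ has norm at most $A^2$, and $\sum_jQ_{ij}^2\le A^4$. Thus both sums, and the map $\Lambda\mapsto(|Q_{ij}|\Lambda_j)_{i,j}$, are linear maps of norm at most $A^2$. The Lipschitz constants can be moved into the linear layers. ∎

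### D. Complexity and delay

On a PR channel, multiplication by $H$ or $H^{\mathsf T}$ is a convolution of length $L+1$. With fast Fourier transforms on overlapping segments, it takes $O(\log(L+2))$ operations per symbol and the same parallel time. This covers the computation of $u$ and multiplication by $J$. Every other instruction takes one operation per symbol, and all symbols can be processed simultaneously. Combining the results above gives the following.

**Corollary.** *Fix a bound on the peak SNR, degrees $3\le q<p$, an order $d$, a number of iterations $\ell$, and $\varepsilon>0$. With probability tending to one, a random $(q,p)$-regular code has the following property. On every PR channel with that peak SNR and $L\le N$, there is a receiver whose root-mean-square symbol error exceeds by at most $\varepsilon$ that of every polynomial receiver of order $d$, and that of $\tanh\Lambda$ after $\ell$ iterations of PR-BP. Its operations per symbol and its parallel time are $O(\log(L+2))$, uniformly in $N$ and the taps.*

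*Proof.* Propositions 1 and 2 allow us to apply Theorems 1 and 2. Take the better of the two programs. ∎

*Example*: A cubic Volterra equalizer on a window of length proportional to $L$ needs on the order of $L^3$ multiplications per symbol when evaluated directly. One iteration of (12) needs on the order of $L$. At any fixed tolerance, a number of fast convolutions and entry-wise operations that does not depend on $L$ matches both.

These counts are in exact real arithmetic and refer to the processing of a received block. The coefficients are prepared once for each channel and code. For fixed parameters, the construction in Theorem 1 involves only sums over a bounded number of indices, so it takes time polynomial in $N$ given the cumulants. The constants are large, and the compactness argument in Lemma 7 gives no explicit value for the length $s$ in Theorem 2. We make no claim of a saving at practical values of $L$.

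## V. CONCLUSIONS

We have shown that on any PR channel of bounded peak SNR, with independent inputs or typical regular LDPC codewords, message passing with $O(\log L)$ operations per symbol matches every receiver of fixed polynomial order and every network of fixed depth and gain, to any fixed tolerance. The loops of the channel graph are retained in the derivation. By Lemma 4 their effect is concentrated on a bounded number of index tuples per symbol, and equation (11) incorporates them as sparse corrections.

Two questions remain open here: (a) whether a vanishing fraction of pilots allows receivers of fixed order to reach MAP performance for independent inputs on every such channel, in which case Theorem 1 would give near-MAP detection at the same cost; and (b) how slowly the length of the program can grow with the order and the peak SNR.
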